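# The Cost of Time Precision in Learning Event-Recording Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In assume-guarantee reasoning, two components are verified separately against an assumption over their shared events. Event-recording automata (ERAs) have been proposed as timed assumptions that can be learned. We prove that it is undecidable whether an ERA assumption with rational constants exists. This holds for deterministic ERA components that share one event, have two private events each, use only the constants 0 and 1, and are known to be safe together. It remains true if any timed automaton without silent transitions may serve as the assumption, and the size of the smallest assumption has no computable bound. If the assumption can observe a clock tick, rational constants are no stronger than natural ones.

We then fix the precision. Over five events, there are deterministic ERAs of size $O(\log^4 K)$, with natural constants at most $K$, that are hard to learn. Against a worst-case teacher that answers according to the timed language, every learner with ERA candidates needs $K^{\Omega(1)}$ queries or a candidate of size $K^{\Omega(1)}$. This matches region-based learning up to a polynomial.

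## 1 Introduction

Model checking a composed system is limited by the size of its state space. Assume-guarantee reasoning (AGR) tries to avoid building that space. To show that $M_1\|M_2$ is safe, one looks for an automaton $A$ over the shared events such that $M_2$ behaves only as $A$ allows, and $M_1$ is safe under every behavior that $A$ allows. Cobleigh et al. [10] showed how to find such an assumption with Angluin's L\* algorithm [3]. For finite-state components their method always terminates, because the weakest assumption is regular.

For timed systems, event-recording automata [2] are natural candidates, since they can be determinized and complemented. Grinchtein et al. [16] learn them at a cost that grows with the largest constant $K$. Lin, André, Dong, Sun and Liu [18] proposed TL\*, which learns an untimed automaton first and splits a guard only when a counterexample calls for it. They stated a query bound independent of $K$, and they named timed AGR as the intended application, later pursued in [19].

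Splitting guards on demand raises two questions. First, is there any precision at which an assumption exists, so that the splitting can stop? The decision procedures we know of fix the precision in advance [7, 9]. Second, once the precision is fixed, can the cost of learning be made independent of it?

In this work we answer both questions.

- **Existence is undecidable** when the assumption may use rational constants (Theorem 1, Corollary 1). From a two-counter machine we build two deterministic ERAs with private events. If the machine halts, they have a deterministic ERA assumption. Otherwise no timed automaton without silent transitions is an assumption. The same construction shows that the existence of a timed fault diagnoser with rational constants is undecidable (Corollary 2).
- **Private events are not essential.** It is undecidable whether an ERA with rational constants separates two deterministic timed automata over one letter (Theorem 2).
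- **An observable tick removes the need for precision.** With a tick at every integer time, rational constants can be replaced by natural ones (Theorem 3).
- **At a fixed precision, a power of $K$ is necessary** for learners with ERA candidates, over five letters and against a teacher that answers according to the timed language (Theorem 4).

Section 2 fixes the definitions. Section 3 treats the existence of assumptions, and Section 4 the cost of learning them. Section 5 concludes.

## 2 Preliminaries

Section 2.1 recalls the automata, and Section 2.2 describes assumptions and queries.

### 2.1 Timed Languages and Event-Recording Automata

A *timed word* is a sequence $(a_1,t_1)\cdots(a_n,t_n)$ with $0=t_0\le t_1\le\dots\le t_n$. Its *delays* are the numbers $t_i-t_{i-1}$. The projection $u{\downarrow}\Sigma$ deletes the letters outside $\Sigma$ and keeps the other time-stamps.

A *timed automaton* (TA) [1] has finitely many locations, one of them initial and some accepting, and finitely many clocks, which start at 0. Each transition reads a letter, tests a guard and resets some clocks. A guard is a conjunction of atomic constraints $x\sim\theta$ with ${\sim}\in\{<,\le,=,\ge,>\}$ and a rational constant $\theta\ge 0$. A TA may be nondeterministic, but it has no silent transitions unless we say so. It is *deterministic* if transitions with the same source and letter have disjoint guards. Its *size* is its total number of locations, transitions and atomic constraints.

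An *ERA* is a TA with one clock $x_a$ for each letter $a$, reset exactly when $a$ is read. A *DERA* is a deterministic ERA.

### 2.2 Assumptions and Queries

The *components* are DERAs $M_1$ and $M_2$ with natural constants, over alphabets $\Sigma_1$ and $\Sigma_2$. The events in $\Sigma=\Sigma_1\cap\Sigma_2$ are *shared*, and the others are *private*. The property is folded into $M_1$, whose accepting locations signal an error. Put
$$\mathit{Bad}=\mathcal L(M_1){\downarrow}\Sigma,\qquad \mathit{Env}=\mathcal L(M_2){\downarrow}\Sigma .$$
The composition is *safe* if $\mathit{Bad}\cap\mathit{Env}=\emptyset$.

**Definition 1 (Assumption).** An automaton $A$ over $\Sigma$ is an *assumption* if it *separates* $\mathit{Env}$ from $\mathit{Bad}$, that is, if $\mathit{Env}\subseteq\mathcal L(A)$ and $\mathcal L(A)\cap\mathit{Bad}=\emptyset$. The complement of $\mathit{Bad}$ is the *weakest assumption*.

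In [18] all constants are natural numbers. An assumption with rational constants exists exactly when one with natural constants exists after the constants of both components are multiplied by some positive integer. In that convention, our question is whether some choice of time unit admits an assumption.

A learner for a timed language $U$ asks two kinds of queries.

- A *membership query* names an untimed word, and the teacher reveals all its timings in $U$. This is deliberately generous. It answers membership for timed words and for the untimed language. It also tells whether all, or some, of the timed words described by a guarded word lie in $U$.
- A *candidate query* presents an ERA $H$. The teacher confirms $\mathcal L(H)=U$ or returns a timed word on which they differ.

When the task is to find an assumption, $U$ is the weakest assumption, and the teacher checks a candidate against the two conditions of Definition 1.

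## 3 Undecidability of the Existence of Assumptions

Each component can store a real number as the phase difference of two periodic private events. The components exchange numbers as delays between shared events. Between exchanges they wait, and an assumption cannot tell how long. From its point of view, each component can therefore realign its phases with the next exchange, which makes addition possible. Section 3.1 gives the construction, and Section 3.2 analyzes it.

### 3.1 The Construction

**Codes.** We use the arithmetic coding of Minsky [21] and Conway [11]. Fix a two-counter machine $\mathcal M$, started with both counters zero. Each instruction increments a counter, or tests a counter and decrements it if it is positive, or halts.

Give each instruction $j$ its own prime $\pi_j>5$. If after $t$ steps $\mathcal M$ is at instruction $j$ with counters $c_1,c_2$, let
$$N_t=5^{t+1}\,\pi_j\,2^{c_1}3^{c_2}.$$
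The numbers $N_t$ are distinct multiples of 5.

Let $\mu=30\prod_j\pi_j$. Call a residue $r$ modulo $\mu$ *active* if it is divisible by 5 and by exactly one $\pi_j$, and instruction $j$ is not a halt. Divisibility by 2 and 3 shows which counters are positive, so an active residue determines the next step. We can thus compute positive integers $\alpha_r\le3\pi_j$ and $\beta_r$ such that, whenever $r=N_t\bmod\mu$ is active,
$$N_{t+1}=N_t\,\beta_r/\alpha_r\qquad\text{and}\qquad\alpha_r<N_t.\tag{1}$$
The residue of $N_t$ is active exactly when $\mathcal M$ makes a further step.

**Two sets of sequences.** Consider finite sequences of *widths* in $[0,1)$. Zeros act as separators, and the maximal stretches of positive widths are *groups*. Let $R$ be the set of sequences in which every group is constant.

Let $E$ be the set of sequences
$$C_0O_0\;\,0\;\,I_1C_1O_1\;\,0\;\cdots\;0\;\,I_{t-1}C_{t-1}O_{t-1}\;\,0\;\,I_tC_t\qquad(t\ge1),$$
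where the $I_j,C_j,O_j$ consist of positive widths and, with $n_j=|C_j|$:

1. $n_0=N_0$, and the widths in each $C_j$ sum to 1;
2. for $j<t$, the residue $r=n_j\bmod\mu$ is active, $|O_j|=\alpha_r$, $|I_{j+1}|=\beta_r$, and $O_j$ and $I_{j+1}$ have the same sum, which is less than 1;
3. $n_t$ is not a multiple of 5.

**Pulse machines.** A *pulse machine* has a deterministic finite control and a register $z\in[0,1)$, initially 0. On reading a width $d$, it distinguishes three cases: *zero* ($d=0$), *partial* ($d>0$ and $z+d<1$) and *full* ($z+d=1$). If $z+d>1$, it blocks.

Depending on its state and the case, it either blocks or moves to a new state and performs one of the operations *keep*, *add* ($z:=z+d \bmod 1$) and *clear* ($z:=0$). It may then *negate* ($z:=-z\bmod1$). It accepts by its state.

The *repeater* accepts $R$, and all its states are accepting. It adds the first width $d$ of a group and negates, so that $z=1-d$. For the rest of the group it requires the full case and keeps $z$. On a zero it clears $z$ and starts again.

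The *accumulator* accepts $E$. It first adds $N_0$ positive widths, requiring the full case exactly at the last one, and sets $r=N_0\bmod\mu$. It then repeats the following steps.

1. If $5\nmid r$, it enters its only accepting state and reads nothing more. Otherwise, if $r$ is not active, it blocks.
2. It adds $\alpha_r$ widths, all in the partial case, and negates. It then reads a zero and keeps $z$.
3. It adds $\beta_r$ positive widths, requiring the full case exactly at the last one.
4. It adds positive widths until the full case occurs, and sets $r$ to their number modulo $\mu$.

**Timed components.** Parse a timed word $u$ over the single letter $a$ as follows. Skip positive delays until a zero delay occurs. Record the next delay as a width, and repeat. Let $\omega(u)$ be the sequence of recorded widths. The skipped stretches are called *waits*.

**Lemma 1.** *Let a pulse machine accept the set $W$. One can construct a DERA $M$ over $\{a,b,c\}$ and a deterministic three-clock TA $D$ over $\{a\}$, both using only the constants 0 and 1, with the following properties.*

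*(a) If $u\in\mathcal L(M){\downarrow}\{a\}$ or $u\in\mathcal L(D)$, then $\omega(u)\in W$.*

*(b) For all $d_1\cdots d_k\in W$ and all $\Lambda$, some word of $\mathcal L(M){\downarrow}\{a\}$ has delays $g_1,0,d_1,\dots,g_k,0,d_k$ with every $g_i>\Lambda$.*

*(c) For all $d_1\cdots d_k\in W$, all $\varepsilon>0$ and all sufficiently large $n$, some word of $\mathcal L(D)$ has the delays in (b), with each $g_i$ replaced by exactly $n$ delays in $(0,\varepsilon)$.*

*Proof.* We use two wrapping clocks, as in [17]. In $M$, let $X$ and $Y$ denote $x_b$ and $x_c$, in an order stored in the location. We maintain $X-Y\equiv z\pmod1$. The location also stores the state of the pulse machine, and it is accepting when that state is.

A waiting location has the loops $b[x_b=1]$, $c[x_c=1]$ and $a[x_a>0]$. They preserve the invariant. A pulse starts with the transition $a[x_a=0\wedge Y=0\wedge X<1]$, at which point $X=z$.

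The next event must be an $a$ with $Y<1$. If its delay is $d$, then $Y=d$ and $X=z+d$. Guards therefore distinguish the three cases, and the stored state is updated on this transition. Private events guarded by $x_a=0$ then perform the resets: $X$ in the full case, $Y$ for *add*, and both for *clear*. Negation exchanges the roles of $X$ and $Y$. The invariant now holds for the new value of $z$, both clocks are below 1, and $M$ returns to waiting. All guards on the same letter are disjoint.

The automaton $D$ has clocks $X$, $Y$ and $x_a$. It starts and ends pulses as $M$ does, but performs the resets directly on the ending transition. While waiting, it reads $a$ under the guard $x_a>0\wedge X\le1\wedge Y\le1$ and resets whichever of $X,Y$ equal 1. Both automata simulate the pulse machine on $\omega(u)$, which gives (a).

For (b), perform each private event whenever its clock reaches 1. End each wait at a sufficiently late moment at which $Y$ is reset.

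For (c), end each wait when $Y$ first reaches 1. The wait lasts a positive time of at most 1, during which $X$ reaches 1 at most once. Put an event at that moment, and subdivide the wait into $n$ positive delays below $\varepsilon$. ∎

Let $M_1,D_1$ be obtained from the accumulator, and $M_2,D_2$ from the repeater. Rename the private events of $M_2$ so that only $a$ is shared. Note that $M_2$ and $D_2$ do not depend on $\mathcal M$.

As an example, suppose instruction 1 increments $c_1$ and instruction 2 halts, with $\pi_1=7$ and $\pi_2=11$. Then $N_0=35$, $N_1=550$, $\alpha=7$ and $\beta=110$. The environment may send $35+7$ widths $1/35$, a separator, and then $110+551$ widths $1/550$. If the last 551 widths are changed to $1/551$, the accumulator reports an error. As we show next, every assumption must therefore have a constant between $1/551$ and $1/550$, although the components use only 0 and 1.

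### 3.2 Analysis of the Construction

The first lemma says that nearly constant groups force the true computation.

**Lemma 2.** *The sets $E$ and $R$ are disjoint. If $\mathcal M$ halts and $N$ is the largest of the $N_t$, then every sequence in $E$ has a group containing two widths that differ by more than $1/(2N^3)$.*

*Proof.* Take a sequence in $E$ whose widths differ by at most $\delta$ within each group. Here $\delta=0$ for the first claim and $\delta=1/(2N^3)$ for the second. We show that $n_j=N_j$ for all $j\le t$, which contradicts $5\nmid n_t$.

This holds for $j=0$. Suppose it holds for some $j<t$. Then $r=N_j\bmod\mu$ is active, so $N_{j+1}$ is defined. The average width in $C_i$ is $1/n_i$, so every width in that group is within $\delta$ of $1/n_i$. Since $O_j$ and $I_{j+1}$ have the same sum,
$$|\alpha_r/N_j-\beta_r/n_{j+1}|\le(\alpha_r+\beta_r)\delta .$$
Dividing by $\beta_r$ and using (1) gives
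$$|1/N_{j+1}-1/n_{j+1}|\le(1+\alpha_r)\delta\le N_j\delta .$$
For $\delta=0$ we are done. Otherwise the right side is at most $1/(2N^2)$, while $n_{j+1}\ne N_{j+1}$ would make the left side at least $1/(N(N+1))$, which is larger. ∎

**Theorem 1.** *The composition of $M_1$ and $M_2$ is safe. Moreover:*

*(i) If $\mathcal M$ halts, there is a DERA assumption with rational constants in $[0,1]$.*

*(ii) If $\mathcal M$ runs for at least $T$ steps, every TA that is an assumption has at least $T$ distinct constants. In particular, there is none if $\mathcal M$ does not halt.*

*Proof.* Safety follows from Lemma 1(a) and $E\cap R=\emptyset$.

(i) Let $m=2N^3$. Let $A_m$ accept $u$ if each group of $\omega(u)$ lies within a single interval $((i-1)/m,\,i/m]$ with $1\le i\le m$. A DERA can check this by storing the state of the parser and the interval of the current group. By Lemma 1(a), $A_m$ accepts all of $\mathit{Env}$. By Lemmas 1(a) and 2, it accepts no word of $\mathit{Bad}$.

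(ii) Let $A$ be an assumption, and let $1\le t\le T$. Form a sequence $w$ of the shape used to define $E$, as follows. Take $n_j=N_j$ for $j<t$ and $n_t=N_t+1$. Give $O_j$ and $I_{j+1}$ their prescribed lengths, and let all widths in group $j$ equal $1/N_j$. Then $w\in R$.

Obtain $w'$ by changing the widths in $C_t$ to $1/(N_t+1)$. By (1), and since $5\nmid N_t+1$, we have $w'\in E$.

Let $\Lambda$ exceed all constants of $A$. Lemma 1(b) gives words $u\in\mathit{Env}$ for $w$ and $u'\in\mathit{Bad}$ for $w'$, of the same length. Compare a difference $t_i-t_j$ with $i>j\ge0$ in the two words. One of three cases applies:

- it exceeds $\Lambda$ in both words;
- it is the same in both words;
- it is $1/N_t$ in $u$ and $1/(N_t+1)$ in $u'$.

Every clock value along a run is such a difference. If $A$ had no constant in $J_t=[1/(N_t+1),\,1/N_t]$, the transitions of an accepting run on $u$ would also form an accepting run on $u'$. So $A$ has a constant in each $J_t$. These intervals are disjoint, because the $N_t$ are distinct multiples of 5. ∎

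The proof of (ii) uses only that $A$ compares differences of time-stamps with its constants. It therefore also covers event-predicting and event-clock automata [2], and finite Boolean combinations of all these automata.

**Corollary 1.** *Let $\mathcal C$ be any class of TAs containing the one-letter DERAs with rational constants. It is undecidable whether two components with a safe composition have an assumption in $\mathcal C$. When one exists, its least size is not bounded by any computable function of the components.*

*Proof.* By Theorem 1, an assumption in $\mathcal C$ exists exactly when $\mathcal M$ halts. By (ii), a computable bound on its size would bound the running time of every halting machine. ∎

The same obstacle arises in fault diagnosis [7]. A *plant* is a TA with some unobservable events, one of which is the fault. We say that a *diagnoser* must accept the observation of every run that ends at least one time unit after a fault, and reject the observation of every fault-free run.

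**Corollary 2.** *It is undecidable whether a plant has a DERA diagnoser with rational constants. The same holds for deterministic TA diagnosers with rational constants.*

*Proof.* Let only $a$ and a new letter $e$ be observable. At time 0 the plant chooses, unobservably, to run $M_1$ or $M_2$. From an accepting location of $M_1$, it may perform the fault and then, at least one time unit later, a final $e$. From any location of $M_2$, it may perform a final $e$.

If $\mathcal M$ halts, a DERA diagnoser accepts the words that end in $e$ and whose preceding part is rejected by $A_m$. If it does not halt, extend the words $u$ and $u'$ in the proof of Theorem 1 by an $e$ after a delay above $\max(\Lambda,1)$. The same argument excludes every TA. ∎

For ERA separators, neither private events nor long silences are needed.

**Theorem 2.** *Given two deterministic three-clock TAs over one letter, with constants 0 and 1 and disjoint languages, it is undecidable whether an ERA with rational constants separates them. This remains true if the constants of the ERA must lie in $[0,1]$.*

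*Proof.* The languages of $D_1$ and $D_2$ are disjoint by Lemmas 1(a) and 2. If $\mathcal M$ halts, $A_m$ separates $\mathcal L(D_2)$ from $\mathcal L(D_1)$.

Suppose $\mathcal M$ does not halt, and let $A$ be an ERA over $\{a\}$. Its guards see only single delays. Choose $t\ge1$ such that $J_t$ contains no constant of $A$, and choose $\varepsilon>0$ below all its positive constants. Apply Lemma 1(c) to $w$ and $w'$ with the same $n$. Corresponding delays of the two resulting words satisfy the same guards of $A$, so $A$ accepts both or neither. ∎

Both proofs rely on the assumption losing track of the phase of time. For a timed word $u$, let $\mathit{tick}(u)$ insert a new letter at every positive integer time up to the last time-stamp of $u$. Each tick precedes the other events at the same time.

**Theorem 3.** *For any two components, if a TA $A$ with rational constants separates $\mathit{tick}(\mathit{Env})$ from $\mathit{tick}(\mathit{Bad})$, then so does a TA $A'$ with natural constants and the same clocks. If $A$ is deterministic or event-recording, so is $A'$.*

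*Proof.* Let the constants of $A$ be multiples of $1/m$, bounded by an integer $K$. Obtain $u^\circ$ from $u$ by replacing each time-stamp $t$ with $\lfloor t\rfloor+(t-\lfloor t\rfloor)/m$. This preserves every comparison between a difference of time-stamps and an integer. Applying it to private events as well shows that $\mathit{Env}$ and $\mathit{Bad}$ are closed under $u\mapsto u^\circ$. Also, $\mathit{tick}(u)^\circ=\mathit{tick}(u^\circ)$. It thus suffices for $A'$, reading $\mathit{tick}(u)$, to simulate $A$ on $\mathit{tick}(u)^\circ$.

Suppose a clock was last reset at time $s$ and is read at time $t$. Then $k=\lfloor t\rfloor-\lfloor s\rfloor$ is the number of ticks after the reset, up to and including the current event. The simulated clock value is $k+\xi$, where $|\xi|<1/m$ and $\xi$ has the sign of $(t-s)-k$.

So $A'$ stores the tick count of each clock in its location, capped at $K+1$. If $k>K$, the simulated value exceeds $K$. Otherwise, comparing the actual clock with $k$ decides every atomic constraint on it. The resets are unchanged, and determinism is preserved. ∎

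**Comparison.** Bouyer, Chevalier and D'Souza [7] decide the existence of deterministic and event-recording diagnosers when the clocks, the largest constant and the granularity are given. Corollary 2 shows that these resources cannot all be left free. In our construction only the granularity has to grow.

Clemente, Lasota and Piórkowski [9] prove that, given $k$ and two TAs with silent transitions, it is decidable whether a deterministic $k$-clock TA with integer constants separates them. By Corollary 1 this fails for rational constants, already for $k=1$. The usual rescaling argument does not apply, because the denominator belongs to the unknown automaton. With a tick, Theorem 3 and their result make the existence of a deterministic $k$-clock assumption with rational constants decidable.

Earlier undecidability results concern determinizability [14] and the removal of silent transitions [8]. They ask whether one given language belongs to a class. That is not an instance of our problem, since its complement need not be accepted by any timed automaton.

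Three ideas in our proof have precedents. The inability of TAs to measure long silences was used in [6]. The link between arbitrarily small perturbations and nontermination appears in [5]. Reductions from halting to separability are known for one-counter automata [12].

## 4 A Lower Bound for Learning at a Fixed Precision

We now give the learner the precision and promise a small DERA target. Each target tests an equality by random parities. The targets agree on almost every word that the learner can examine, but no small ERA expresses the equality itself. Section 4.1 defines the targets, and Section 4.2 proves the bound.

### 4.1 The Targets

**Chains.** Let $\mathbb F$ be the field with $q=2^\ell$ elements, written as $\ell$-bit strings in a fixed basis. A *chain* consists of $x_0,y_0\in\mathbb F$ and affine bijections $f_1,\dots,f_\ell$ of $\mathbb F$. Put $x_j=f_jx_{j-1}$ and $y_j=f_jy_{j-1}$. The chain is *equal* if $x_0=y_0$. Otherwise it is *unequal*, and then $x_j\ne y_j$ for all $j$. Its $2\ell$ *blocks* are
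$$(f_1,x_0)\,(f_1,y_0)\,(f_2,x_1)\,(f_2,y_1)\cdots(f_\ell,x_{\ell-1})\,(f_\ell,y_{\ell-1}).$$

Write a block $(f,x)$, where $fx=gx+e$, as $\ell^2$ copies of the $4\ell$-bit string $(g,e,x,x')$ with $x'=fx$. Each copy is a *pass*. A chain thus becomes a string $b_1\cdots b_n$ of $n=8\ell^4$ bits.

A bit string of this length describes a chain exactly when $g\ne0$ and $x'=gx+e$ in each block, and the following equalities hold. We call them *links*.

- *Short links:* consecutive passes of a block agree. The last pass of block $2j-1$ and the first pass of block $2j$ agree on $(g,e)$.
- *Long links:* $x'$ in the last pass of block $i$ equals $x$ in the first pass of block $i+2$.

**Registers.** Four integer registers check the links. Short links use register 1 or 2, according to the parity of their first pass in the whole string. Long links use register 3 or 4, according to the parity of their first block. For $\ell\ge2$, links with the same register occupy disjoint intervals of positions.

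As the first string of a link is read, its binary value is added to the register bit by bit. The second string is subtracted in the same way, and the register is then tested for zero. Let $z_r(i)$ be the value of register $r$ after bit $i$, with $z_r(0)=0$. The increment at position $i$ depends only on $i$ and $b_i$. As long as all tests succeed, $|z_r(i)|<B/4$, where $B=2^{4\ell+2}$.

**Timing.** Use the letters $a_0,\dots,a_4$, and put $C=B^5$. Bit $i$ is encoded by $1+b_i$ occurrences of $a_0$ at time $5iC$, followed by
$$a_r\ \text{ at time }\ (5i+r)C+z_r(i)B^r\qquad(r=1,\dots,4).$$
These times are in order, since $|z_r(i)B^r|<C/4$.

A DERA that stores $i$ and $b_i$ enforces this timing. It requires $x_{a_0}=5C$ on the first $a_0$ and $x_{a_0}=0$ on a second. On $a_r$ it requires
$$x_{a_r}=5C+(z_r(i)-z_r(i-1))B^r,$$
with $rC$ added when $i=1$. A zero test is the additional constraint $x_{a_0}=rC$ on $a_r$. All constants are natural and at most $10C$.

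A constant number of further bits in the location checks the arithmetic. One flag checks $g\ne0$. Bit $s$ of $gx$ has the form $\sum_ig_i\lambda_{s,i}(x)$ with each $\lambda_{s,i}$ linear over $\mathbb F_2$. One pass computes one term, so $\ell$ passes check one bit of $x'=gx+e$.

For $h=(h_1,\dots,h_\ell)$ with $h_j\in\{0,1\}^\ell$, let $U_h$ be the set of encodings of chains that satisfy
$$\langle h_j,x_j\rangle\equiv\langle h_j,y_j\rangle\pmod2\qquad(j=1,\dots,\ell).$$
One more bit checks these parities, so $U_h$ has a DERA of size $O(\ell^4)$.

Let $U_=$ be the set of encodings of equal chains. Then $U_=\subseteq U_h$ for every $h$. The encoding of an unequal chain belongs to $U_h$ for exactly a $1/q$ fraction of all $h$. Finally, an encoding is determined by its untimed word.

### 4.2 Analysis of the Targets

A *layered automaton of width $Q$* reads a sequence of $2\ell$ blocks, one block per step. It is nondeterministic, has one initial state and at most $Q$ states after each step, and may use different transitions at each step. We first show that clocks give a small ERA little advantage over such an automaton.

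**Lemma 3.** *For every ERA $H$ of size $S$, some layered automaton of width at most $9S^2$ accepts a chain exactly when $H$ accepts its encoding.*

*Proof.* Consider the register values within one block of a chain and at the last bit of the preceding block. They are determined by the position and contents of the current block, with at most one exception. One register $r\in\{3,4\}$ may hold, throughout, the binary value $v$ of the entry $x'$ of the preceding block.

Each clock value in the block is a difference of two time-stamps. It therefore has the form
$$Z_2B^{r+1}+\sigma vB^r+Z_0,\qquad Z_2\in\mathbb Z,\quad\sigma\in\{0,\pm1\},\quad|Z_0|<B^r/2,$$
where $Z_2,\sigma,Z_0$ do not depend on $v$.

Write a constant of $H$ as $\theta=\theta_2B^{r+1}+\theta_1B^r+\theta_0$, with integers $\theta_2,\theta_1$, where $|\theta_1|\le B/2$ and $|\theta_0|\le B^r/2$. The sign of the clock value minus $\theta$ is the sign of the first nonzero number among
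$$Z_2-\theta_2,\qquad\sigma v-\theta_1,\qquad Z_0-\theta_0 .$$

Define the *type* of $v$ by its comparisons with the numbers $\pm\theta_1$, over all constants $\theta$ and both values of $r$. There are at most $8S+1$ types. The type and the current block decide every guard of $H$ within the block. The layered automaton stores a location of $H$ and the type of the entry $x'$ of the block just read. ∎

The next lemma is the main step. A direct pigeonhole argument loses a power of $Q$ for each pair of blocks, and there are $\ell$ pairs. We instead carry a positive semidefinite (PSD) weight on pairs $(x,y)$ and restore its parameters after each pair of blocks. The squaring used for this is a spectral analogue of dependent random choice [15].

**Lemma 4.** *Let $\ell$ be sufficiently large and $Q\le q^{1/125}$. A layered automaton of width $Q$ that accepts all equal chains also accepts an unequal chain.*

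*Proof.* Expectations, inner products and kernel operators on $\mathbb F$ use the uniform probability measure. The letter $f$ denotes a uniformly random affine bijection. For $x\ne y$, the pair $(fx,fy)$ is uniform among distinct pairs. Expanding the square therefore shows, for real functions $\phi,\psi$ on $\mathbb F$, that
$$\mathbb E_x\,\phi(x)\psi(fx)\ \text{ has mean }\ \mathbb E\phi\,\mathbb E\psi\ \text{ and variance }\ \frac{\operatorname{Var}\phi\cdot\operatorname{Var}\psi}{q-1}.\tag{2}$$
Set
$$\gamma=\frac1{2\ell Q},\quad\eta=\frac\gamma{Q^2},\quad\Delta=\frac{100}{\eta^4},\quad\varepsilon=\frac1{24\Delta},\quad\tau=\frac1{144\Delta^3}.$$
Then $\tau\le\eta^2/2$. Since $\Delta^{10}=O(\ell^{40}q^{120/125})$, for large $\ell$ we also have
$$\Delta^4/\tau^2\le q-1\qquad\text{and}\qquad\Delta/q\le\varepsilon/3.\tag{3}$$

*Step 1: live pairs.* Level $j$ is the point after $2j$ blocks. At level $\ell$, call a pair $(s,x)$ *live* if the state $s$ is accepting. At a level $j<\ell$, call $f$ *good* for $(s,x)$ if reading $(f,x)(f,x)$ can lead from $s$ to a state $s''$ with $(s'',fx)$ live at level $j+1$. Call $(s,x)$ live if at least a $\gamma$ fraction of all $f$ are good for it.

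For the initial state $s_0$, every pair $(s_0,x_0)$ is live. To see this, draw a random equal chain starting at $x_0$. For given $j$ and $s$, the probability that $(s,x_j)$ is not live while $f_{j+1}$ is good for it is below $\gamma$. Since $\ell Q\gamma<1$, some chain avoids all these events. An accepting run on that chain ends in a live pair. By backward induction, all its pairs are live.

*Step 2: the invariant.* For a state $s$ at level $j$, let $V$ be the set of $x$ with $(s,x)$ live. Let $P$ be the set of distinct pairs $(x,y)$ such that some chain prefix with $(x_j,y_j)=(x,y)$ has a run to $s$.

We find, at every level, a state $s$ and a symmetric PSD kernel $w\ge0$ that vanishes outside $V\times V$ and satisfies
$$\mathbb E\,w=1,\qquad w(x,x)\le\Delta\ \text{ for all }x,\qquad\mathbb E\,[w\,\mathbf 1_{\notin P}]\le\varepsilon.\tag{4}$$
At level 0, take $w=1$. At level $\ell$, (4) makes $P$ and $V$ nonempty. Then $s$ is accepting and is reached on an unequal chain, which proves the lemma. It remains to pass from level $j$ to level $j+1$.

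*Step 3: reading two blocks.* For states $s',s''$, let $D_f(x)=1$ if the block $(f,x)$ can lead both from $s$ to $s'$ and from $s'$ to $s''$, and $(s'',fx)$ is live. Otherwise let $D_f(x)=0$.

Consider the seminorm $\|\phi\|_w^2=\mathbb E_{x,y}\,w(x,y)\phi(x)\phi(y)$. The sum of the functions $\mathbb E_fD_f$ over all $(s',s'')$ is at least $\gamma$ on $V$, so its seminorm is at least $\gamma$. By the triangle inequality we can fix $(s',s'')$ with $\|\mathbb E_fD_f\|_w\ge\eta$. Let $V'$ and $P'$ be the sets belonging to $s''$, and define
$$\Phi(x,y)=\mathbb E_f\big[w(f^{-1}x,f^{-1}y)\,D_f(f^{-1}x)\,D_f(f^{-1}y)\big].$$
This kernel is nonnegative and PSD. It vanishes outside $V'\times V'$, and $\Phi(x,x)\le\Delta$. By convexity, $\mathbb E\,\Phi=\mathbb E_f\|D_f\|_w^2\ge\eta^2$.

If $(x,y)\in P$ and $D_f(x)=D_f(y)=1$, then $(f,x)(f,y)$ leads from $s$ through $s'$ to $s''$, so $(fx,fy)\in P'$. The preimage of a distinct pair under $f$ is a uniform distinct pair. Hence
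$$\Phi(x,y)\le\varepsilon q/(q-1)\le2\varepsilon\qquad\text{for }x\ne y,\ (x,y)\notin P'.\tag{5}$$

*Step 4: truncation.* Write $\Phi(x,y)=\sum_i\lambda_iu_i(x)u_i(y)$ with orthonormal $u_i$. Let $I=\{i:\lambda_i\ge\tau\}$, and let $G$ be the part of the sum over $I$. Then $G$ is PSD and vanishes outside $V'\times V'$. Since $\Phi(x,x)\le\Delta$, we have $\sum_i\lambda_i\le\Delta$ and
$$\mathbb E(\Phi-G)^2\le\tau\Delta,\qquad\mathbb E\,G\ge\eta^2-\tau\ge\eta^2/2,\qquad\sum_{i\in I}u_i(x)^2\le\Delta/\tau.\tag{6}$$

We claim that $\mathbb E_xG(x,x)\le4$. Put $\nu(x)=1+\mathbb E_yw(x,y)$, so that $\mathbb E\nu=2$. Write
$$\frac{w(x,y)}{\sqrt{\nu(x)\nu(y)}}=\sum_k\kappa_kv_k(x)v_k(y)$$
with orthonormal $v_k$. Since $w\ge0$, we have $\|\phi\|_w^2\le\mathbb E[\nu\phi^2]$ for all $\phi$. Hence $0\le\kappa_k\le1$. Also $\sum_k\kappa_kv_k(x)^2\le\Delta$.

For $i\in I$, let $\phi^f_{k,i}(x)=\sqrt{\kappa_k}\,v_k(x)u_i(fx)$, and let $\Gamma_f$ be the Gram matrix of these functions. Then
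$$\mathbb E_xG(x,x)=\sum_{i\in I}\langle u_i,\Phi u_i\rangle=\mathbb E_f\sum_{k,i}\big\langle\sqrt\nu\,D_f,\phi^f_{k,i}\big\rangle^2\le2\,\mathbb E_f\|\Gamma_f\|,$$
where $\|\cdot\|$ is the operator norm.

By (2), the matrix $\mathbb E_f\Gamma_f$ is diagonal with entries $\kappa_k\le1$. By (2), (6) and (3), the variances of the entries of $\Gamma_f$ sum to at most
$$\frac1{q-1}\;\mathbb E_x\Big(\sum_k\kappa_kv_k(x)^2\Big)^2\;\mathbb E_x\Big(\sum_{i\in I}u_i(x)^2\Big)^2\le\frac{\Delta^4}{\tau^2(q-1)}\le1.$$
The operator norm is at most the Frobenius norm, so $\mathbb E_f\|\Gamma_f\|\le2$. This proves the claim.

*Step 5: squaring.* Let $\psi(x)=\max(1,G(x,x))$, so that $\mathbb E\psi\le5$. Define
$$w_0(x,y)=\frac{G(x,y)^2}{\psi(x)\psi(y)}.$$
By the Schur product theorem, $w_0$ is PSD. It vanishes outside $V'\times V'$ and satisfies $0\le w_0\le G^2$ and $w_0(x,x)\le1$. By Cauchy–Schwarz, $(\mathbb E\,G)^2\le\mathbb E\,w_0\cdot(\mathbb E\psi)^2$. Hence $\mathbb E\,w_0\ge\eta^4/100=1/\Delta$.

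The kernel $w'=w_0/\mathbb E\,w_0$ thus has mean 1 and diagonal at most $\Delta$. Off the diagonal, use $G^2\le2\Phi^2+2(\Phi-G)^2$ with (5) and (6). This gives
$$\mathbb E[w'\mathbf 1_{\notin P'}]\le\Delta\Big(\frac1q+8\varepsilon^2+2\tau\Delta\Big)\le\frac\varepsilon3+\frac\varepsilon3+\frac\varepsilon3.$$
So $s''$ and $w'$ satisfy (4). ∎

**Theorem 4.** *Let $c=1/6000$. For every sufficiently large $K$, there is a family of DERAs over five letters, of size $O(\log^4K)$ and with natural constants at most $K$, with the following property.*

*Consider a randomized learner that makes at most $K^c$ queries, and whose candidates and output are ERAs of size at most $K^c$. For some target in the family and some truthful teacher, it succeeds with probability at most $K^{-c}$. All counterexamples have length $O(\log^4K)$.*

*The same holds if the target is the weakest assumption and the learner need only find some assumption for one fixed, known environment.*

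*Proof.* Choose the largest $\ell$ with $10C\le K$, and take the targets $U_h$. Then $K=2^{20\ell+O(1)}$, so $9K^{2c}\le q^{1/125}$ for large $K$.

Following the method of approximate fingerprints [4], we define *reference answers* that do not depend on $h$.

- A membership query is answered according to $U_=$.
- If a candidate $H$ rejects a word of $U_=$, that word is returned.
- Otherwise, by Lemmas 3 and 4, $H$ accepts the encoding of an unequal chain. That word is returned as a negative counterexample.

An untimed word has at most one timing that encodes a chain. Each reference answer is therefore truthful for $U_h$, unless the encoding of one particular unequal chain lies in $U_h$. The teacher for $U_h$ gives the reference answer whenever it is truthful. If it is not, we concede success to the learner.

Fix the learner's coins, and treat its output as one more candidate. Its interaction with the reference answers is then independent of $h$. For all but a fraction $(K^c+1)/q\le K^{-c}$ of the $h$, every answer in this interaction is truthful, and the output is refuted. Averaging over the coins gives one $h$ on which the learner succeeds with probability at most $K^{-c}$.

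For the last claim, let $\mathit{Bad}$ be the complement of $U_h$, and let $\mathit{Env}=U_=$. The latter is a finite set of words with integer time-stamps, so a DERA accepts it. Each truthful reference counterexample violates a condition of Definition 1, and the same argument applies. ∎

**Comparison.** For a fixed alphabet, running L\* on region words learns a DERA with $n$ locations and natural constants at most $K$. The number of queries and the size of the candidates are polynomial in $n$, $K$ and the length of the counterexamples [16, 20]. By Theorem 4, this dependence on $K$ is optimal up to a polynomial for five letters.

On our targets, the bound stated for TL\* in [18] is polylogarithmic in $K$. Our counterexamples can be written as guarded words with equality guards. Hence no algorithm with candidates of polynomial size attains that bound against every teacher that answers according to the timed language. Majumdar, Mukherjee and Raskin [20] observe that TL\* relies on a teacher that answers from the syntax of a particular automaton. Theorem 4 does not apply to such a teacher.

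Verwer et al. [22] obstruct efficient identification of timed automata by exponentially long distinguishing words. Our targets accept only short words. Storing binary counters in clock differences is a known technique, used for instance in [13].

## 5 Conclusion and Future Work

We showed that no algorithm can decide whether two timed components admit an event-recording assumption at some precision. A procedure that keeps refining guards therefore cannot both always terminate and always find an assumption when one exists. When the precision is given, learning with ERA candidates can still cost a power of the largest constant, even for a target of polylogarithmic size.

Our undecidability results need rational constants, or equivalently a free choice of time unit. They make no claim about natural constants in a fixed unit. If one component has no private events, a safe composition always has a DERA assumption, namely $M_2$ or the complement of $M_1$. With two private events each, existence is undecidable. The case of one private event remains open. It also remains to find the best exponent in Theorem 4 and to treat alphabets of two to four letters.

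## References

1. Alur, R., Dill, D.L.: A theory of timed automata. Theoretical Computer Science 126(2), 183–235 (1994)
2. Alur, R., Fix, L., Henzinger, T.A.: Event-clock automata: A determinizable class of timed automata. Theoretical Computer Science 211(1-2), 253–273 (1999)
3. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
4. Angluin, D.: Negative results for equivalence queries. Machine Learning 5 (1990)
5. Asarin, E., Bouajjani, A.: Perturbed Turing machines and hybrid systems. In: LICS (2001)
6. Bérard, B., Petit, A., Diekert, V., Gastin, P.: Characterization of the expressive power of silent transitions in timed automata. Fundamenta Informaticae 36 (1998)
7. Bouyer, P., Chevalier, F., D'Souza, D.: Fault diagnosis using timed automata. In: FoSSaCS (2005)
8. Bouyer, P., Haddad, S., Reynier, P.-A.: Undecidability results for timed automata with silent transitions. Fundamenta Informaticae 92 (2009)
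9. Clemente, L., Lasota, S., Piórkowski, R.: Timed games and deterministic separability. In: ICALP (2020)
10. Cobleigh, J.M., Giannakopoulou, D., Păsăreanu, C.S.: Learning assumptions for compositional verification. In: TACAS (2003)
11. Conway, J.H.: Unpredictable iterations. In: Proceedings of the Number Theory Conference, Boulder (1972)
12. Czerwiński, W., Lasota, S.: Regular separability of one counter automata. In: LICS (2017)
13. Fearnley, J., Jurdziński, M.: Reachability in two-clock timed automata is PSPACE-complete. Information and Computation 243 (2015)
14. Finkel, O.: Undecidable problems about timed automata. In: FORMATS (2006)
15. Fox, J., Sudakov, B.: Dependent random choice. Random Structures & Algorithms 38 (2011)
16. Grinchtein, O., Jonsson, B., Leucker, M.: Learning of event-recording automata. Theoretical Computer Science 411(47), 4029–4054 (2010)
17. Henzinger, T.A., Kopke, P.W., Puri, A., Varaiya, P.: What's decidable about hybrid automata? Journal of Computer and System Sciences 57 (1998)
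18. Lin, S.-W., André, É., Dong, J.S., Sun, J., Liu, Y.: An efficient algorithm for learning event-recording automata. In: ATVA (2011)
19. Lin, S.-W., André, É., Liu, Y., Sun, J., Dong, J.S.: Learning assumptions for compositional verification of timed systems. IEEE Transactions on Software Engineering 40(2) (2014)
20. Majumdar, A., Mukherjee, S., Raskin, J.-F.: Greybox learning of languages recognizable by event-recording automata. In: ATVA (2024). arXiv:2408.12551
21. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
22. Verwer, S., de Weerdt, M., Witteveen, C.: The efficiency of identifying timed automata and the power of clocks. Information and Computation 209 (2011)
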